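# Short-Sighted Stochastic Shortest Path Problems with Dead Ends

Claude

*Autonomous unpublished manuscript*

## Abstract

The Short-Sighted Probabilistic Planner (SSiPP) of Trevizan and Veloso solves a Stochastic Shortest Path Problem (SSP) through subproblems of bounded depth and executes at least t actions between replannings. It is asymptotically optimal provided that a goal is reachable from every state. We remove this proviso. Our variant, Escalating SSiPP (E-SSiPP), may abandon a round for a penalty that it raises over time. On every finite SSP with positive action costs and an admissible heuristic, it converges to the largest possible probability of reaching a goal and, subject to that, to the least expected cost. It keeps the replanning guarantee and needs neither dead-end detection nor a sufficiently large penalty as input. For any chosen α ∈ (0,1), its expected excess cost over K rounds is O(K^α) and its expected excess number of failures is O(K^(1−α)). We prove that this worst-case trade-off is optimal among planners that have no informative heuristic and see the model only within a fixed depth of the states they visit. If dead ends are known to be avoidable, another penalty schedule gives bounded excess cost and O(log K) failures in expectation.

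## 1 Introduction

In many probabilistic planning problems, an unlucky outcome leads to a *dead end*, a state from which no goal can be reached. When this risk cannot be eliminated, a natural objective is to maximize the probability of reaching a goal and then to minimize the expected cost (Trevizan, Teichteil-Königsbuch, and Thiébaux 2017).

SSiPP (Trevizan and Veloso 2012a) repeatedly solves the part of an SSP that lies within t actions of the current state. Its main theorem states that, given an admissible heuristic, the learned values converge to the optimal ones on the states reachable under an optimal policy. The theorem gives no rate, and it assumes that there are no dead ends. Two of the four competition domains on which SSiPP was evaluated, the triangle tire world and the exploding blocks world, violate this assumption.

The usual remedy is to let the agent give up for a fixed penalty D, but this changes the problem. Suppose that the only action in the initial state costs 1 and leads to a goal with probability p < 1/D and to a dead end otherwise. The best penalized policy gives up at once and never reaches the goal. Hence no fixed penalty is correct for all problems.

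In this work, we introduce E-SSiPP, which plans to depth d ≥ t and doubles its penalty at a controlled pace. Consider a finite SSP with n non-goal states, positive action costs and an admissible heuristic, in which the agent may abandon a round. Let ν = n/(d−t+1). We prove the following.

- **Asymptotic optimality with arbitrary dead ends (Theorem 7).** Almost surely, the success rate and the average cost converge to their optimal values, and the most frequently executed actions eventually form an optimal policy. If dead ends are absent or avoidable, we recover the conclusion of Trevizan and Veloso, and only finitely many non-optimal actions are executed.
- **Finite-time bounds (Theorem 8).** Let B bound the optimal cost from the initial state. Our bounds on the expected excess cost and excess failures over K rounds have product O(νBK), for fixed parameters and large K. They do not otherwise depend on the probabilities or costs.
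- **A lower bound (Theorem 9).** Without an informative heuristic, every planner that sees only to depth d from the visited states faces the same worst-case trade-off, even with unlimited memory and time. If t ≤ d/2+1 and n ≥ d+2, the leading terms agree in n, d, B and K up to a constant factor.

Section 2 discusses related work and Section 3 fixes the notation. Section 4 develops the penalized subproblems, and Section 5 defines the planner. Section 6 proves asymptotic optimality, Section 7 gives the finite-time bounds, and Section 8 concludes.

## 2 Related Work

Real Time Dynamic Programming (RTDP) (Barto, Bradtke, and Singh 1995) acts greedily on a lower bound that it improves during execution. Its convergence proof examines the states visited infinitely often, as does our Lemma 6. SSiPP replaces the one-step update of RTDP by the solution of a subproblem. Later versions use other subproblems (Trevizan and Veloso 2012b) or add labels in the style of Bonet and Geffner (2003) to detect convergence (Trevizan and Veloso 2014). To our knowledge, none of them has been shown to attain the maximum goal probability when dead ends are unavoidable.

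Kolobov, Mausam, and Weld (2012) observe that heuristic search still converges when dead ends are avoidable. Part (c) of Theorem 7 is a short-sighted counterpart of this observation. For unavoidable dead ends, they study finite penalties and, like Teichteil-Königsbuch (2012), a criterion based on the cost conditioned on success. We use the Min-Cost given Max-Prob (MCMP) criterion of Trevizan, Teichteil-Königsbuch, and Thiébaux (2017), who optimize it by heuristic search on the dual linear program. The fact that a large enough penalty is exact, which underlies our Lemma 2, comes from this line of work.

Goal probabilities can also be computed by eliminating traps (Kolobov et al. 2011) or by collapsing end components (Brázdil et al. 2014). Like the linear programming approach, these operations act on subgraphs whose depth is not bounded.

The closest finite-time results are those of Efroni et al. (2019) and Efroni, Ghavamzadeh, and Mannor (2020). They bound the regret of RTDP by the total change of its value table, and show that h-step look-ahead divides this bound by h. We borrow their potential argument. Their setting has a finite horizon and a single objective. Tarbouriech et al. (2020) allow dead ends when learning an unknown SSP, but measure regret against a fixed penalty.

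Several other ingredients are standard. Increasing penalties come from constrained optimization, and the schedule in Theorem 10 resembles the exponential potentials of Sinha and Vaze (2024). Planning beyond the executed actions is the receding-horizon principle. Never lowering a stored value is common in real-time search (Bulitko and Lee 2006). Our lower bound compares indistinguishable environments, as is done for regret trade-offs in bandits (Lattimore 2015).

What is new in E-SSiPP is that subproblems of bounded depth suffice to converge to the MCMP optimum, with an optimal trade-off between the two objectives.

## 3 Background

An SSP 𝕊 = ⟨S, s₀, G, A, P, C, C^G⟩ consists of:

- a finite set of states S, a set of goals G ⊂ S and an initial state s₀ ∉ G;
- a finite set of actions A with transition probabilities P(y|x,a) for x ∉ G;
- action costs C(x,a) ≥ c_min > 0 and goal costs C^G(g) ≥ 0.

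Let n = |S∖G|. A *round* starts at s₀. It succeeds when it reaches a goal g, and then pays C^G(g). In any non-goal state the agent may instead execute the *give-up* action ⊥, which is free and ends the round as a failure. Without such an action, a round that enters a dead end could never end.

A *policy* maps non-goal states to A ∪ {⊥}, and S(π,s) is the set of states reachable from s under the policy π. A *strategy* may also use the history and randomization. For a strategy σ started at s, let c^σ(s) be the expected cost and f^σ(s) the probability of never reaching G.

**Definition 1 (MCMP criterion).** Let F\*(s) = inf_σ f^σ(s) and V\*(s) = inf{c^σ(s) : f^σ(s) = F\*(s)}. A strategy that attains both values is *optimal from s*. Dead ends are *avoidable* if F\*(s₀) = 0.

Under the reachability assumption of Trevizan and Veloso, F\* is identically zero and V\* is the usual optimal value function.

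Let δ(s,x) be the least number of actions with which x can be reached from s with positive probability. For V : S → [0,∞), a penalty D > 0 and x ∉ G, define

Q_D V(x,a) = C(x,a) + Σ_y P(y|x,a)V(y) for a ∈ A,

Q_D V(x,⊥) = D, and T_D V(x) = min_{a ∈ A∪{⊥}} Q_D V(x,a).

A policy is *greedy* for V if it attains this minimum. Ties are broken by any fixed rule.

Suppose that U ≥ 0 and U(x) ≥ Q_D U(x,π(x)) for all x in a set X ⊆ S∖G. Follow π from x ∈ X until it gives up or exits to a state y ∉ X. Then

E[ action costs + D·1{gives up} + U(y)·1{exits} ] ≤ U(x).  (1)

This follows by iterating the hypothesis N times and letting N → ∞. Since each action in A costs at least c_min, the same argument shows that the execution has finite expected length.

Let 𝕊[X,V,D] be the SSP whose non-goal states are X, in which every other state y is a goal of cost V(y), and in which ⊥ costs D and leads to an extra goal of cost zero. A goal is reachable from every state of this SSP, so the following classical result applies.

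**Theorem 1 (Bertsekas and Tsitsiklis 1991).** *The optimal value function W of 𝕊[X,V,D] is the only function that equals V outside X and satisfies W = T_D W on X. Value iteration converges to W from any initial values on X, and a single policy attains W at all states.*

Since T_D is monotone, running value iteration from a function U gives two comparison rules:

if U = V outside X and U ≤ T_D U on X, then U ≤ W;  (2)

if U ≥ V outside X and U ≥ T_D U on X, then U ≥ W.  (3)

## 4 Short-Sighted SSPs with a Penalty

We first relate penalties to the MCMP criterion. Let

J_D = V\* + D·F\* and Δ_D(x,a) = Q_D J_D(x,a) − J_D(x).

The next proof shows that V\* is finite, so Δ_D(x,a) is an affine function of D. We call the action a *optimal at x* if this function is identically zero.

**Lemma 2.**

*(i) Every non-goal state has an optimal action. Hence T_D J_D ≤ J_D for every D > 0.*

*(ii) There are D₀, γ > 0 such that every strategy σ with c^σ(s) < ∞ satisfies*

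c^σ(s) + D₀f^σ(s) − J_{D₀}(s) ≥ γ·E[number of non-optimal actions executed].

*(iii) A policy π is optimal from s if and only if all its actions on S(π,s) are optimal.*

*Proof.* In 𝕊[S∖G, C^G, D], a strategy of finite cost has value c^σ + Df^σ. There are finitely many policies, so by Theorem 1 one policy π° is optimal at all states for an unbounded set of penalties. Let D′ belong to this set. The inequalities c^{π°} + Df^{π°} ≤ c^σ + Df^σ are affine in D, so they hold for all D ≥ D′.

Letting D → ∞ gives f^{π°} ≤ f^σ whenever c^σ is finite. This extends to every σ, by making it give up after N steps and letting N → ∞. Thus f^{π°} = F\*, and the same inequalities then give c^{π°} = V\*.

For D ≥ D′, the optimal penalized value function is therefore J_D. So Δ_D ≥ 0 and Δ_D(x,π°(x)) = 0 for all such D, which proves (i).

An affine function that is nonnegative on [D′,∞) and not identically zero is positive at D₀ = D′+1. Choose γ > 0 such that Δ_{D₀}(x,a) ≥ γ for all non-optimal pairs. Consider a finite execution from s with cost c and failure indicator f. Telescoping gives

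c + Df − J_D(s) = Σ Δ_D(x,a) + Σ [ J_D(y) − Σ_{y′} P(y′|x,a)J_D(y′) ].  (4)

The first sum is over the executed actions, and the second is over the transitions (x,a,y) with a ≠ ⊥. If c^σ(s) < ∞, the expected length is finite, so the second sum has mean zero by optional stopping. Taking D = D₀ proves (ii), which implies the "only if" part of (iii).

Conversely, a policy that uses only optimal actions has finite cost, by (1) with U = J_D. Then (4) gives c^π(s) + Df^π(s) = J_D(s) for all D, so π is optimal from s. ∎

The constants D₀ and γ appear only in the analysis. The planner starts from an arbitrary penalty D₁ > 0.

**Definition 2 (admissible heuristic).** A heuristic H is *admissible* if H = C^G on G and 0 ≤ H ≤ V\* + D₁F\*.

Without dead ends, this is the usual condition H ≤ V\*. The *zero heuristic*, which vanishes outside G, is always admissible. We do not require H to be monotone.

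Algorithm 1 updates a value table V around a state s. It inspects only states within distance d of s.

```
RAISE(s, V, D)
  I ← {x ∉ G : δ(s,x) < d};  X ← ∅;  W ← V
  while some x ∈ I∖X has T_D W(x) > W(x) do
      add all such x to X
      W ← optimal value function of 𝕊[X,V,D]
  return W
```
**Algorithm 1:** The local update.

**Lemma 3.** *The output W equals V outside I and satisfies W = max{V, T_D W} on I. If V ≤ J_D, then W ≤ J_D.*

*Proof.* The loop ends because X grows. Just before each call to the solver, the current W equals V outside the enlarged set X and satisfies W ≤ T_D W on it. By (2), the call cannot decrease W, so W ≥ V throughout. At the end, W = T_D W on X, and W = V ≥ T_D W on I∖X. The last claim follows from (3) and Lemma 2(i). ∎

If V ≤ T_D V, then V ≤ T_D W, so Lemma 3 gives W = T_D W on all of I. In that case Algorithm 1 can be replaced by one solver call with X = I. This is the update of SSiPP with a give-up action added. The loop is needed only for heuristics that are not monotone.

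## 5 Escalating Short-Sighted Probabilistic Planner

Algorithm 2 defines E-SSiPP. With d = t, it replans at the frontier of its subproblem, as SSiPP does. With d > t, it plans further than it executes. We write

ℓ = d − t + 1 and ν = n/ℓ.

```
E-SSiPP(SSP 𝕊, heuristic H, integers 1 ≤ t ≤ d, D₁ > 0, 0 ≤ α < 1)
  V ← H;  D ← D₁
  for k = 1, 2, ... do
      x ← s₀
      while round k has not ended do
          s ← x
          V ← RAISE(s, V, D)
          π ← greedy policy for V on {y ∉ G : δ(s,y) < d}
          repeat  x ← execute-action(π(x))
          until round k has ended or δ(s,x) = t
      if round k failed and 2D ≤ D₁·k^α then D ← 2D
```
**Algorithm 2:** E-SSiPP. For α = 0, the penalty is constant.

From now on, H is admissible. Let D_k be the penalty in round k. The results of this section hold for any nondecreasing schedule in which D_k is determined by the earlier rounds.

By Lemma 3, V never decreases, and at all times

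H ≤ V ≤ J_D, and V(x) > H(x) implies V(x) ≤ T_D V(x) ≤ D.  (5)

For the second claim, note that V(x) = T_D V(x) held just after V(x) was last raised, and that neither V nor D has decreased since. Hence the potential Φ(V) = Σ_x (V(x) − H(x)) is nondecreasing and lies in [0, nD].

The next lemma shows that an increase at the replanning state is matched at ℓ−1 other states.

**Lemma 4.** *Let W and W′ be the tables produced by consecutive replannings of one round, at s and then at s′. Then ℓ·(W′(s′) − W(s′)) ≤ Φ(W′) − Φ(W).*

*Proof.* Let U = W′ − W ≥ 0. We may assume that U(s′) > 0. It suffices to find, for each r ∈ {0,…,d−t}, a state y with δ(s′,y) = r and U(y) ≥ U(s′).

Let Y be the set of maximizers of U over {y : δ(s′,y) ≤ r}. Suppose that Y contains no state at distance exactly r. Every x ∈ Y is a non-goal state, because U(x) > 0, and satisfies δ(s,x) ≤ t + r − 1 < d. Let π be the policy computed at s. Lemma 3, applied to both updates, gives

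W(x) ≥ Q_D W(x,π(x)) and W′(x) = T_D W′(x) ≤ Q_D W′(x,π(x)).

If π(x) = ⊥, these relations contradict U(x) > 0. So π(x) ∈ A, and subtracting gives U(x) ≤ Σ_y P(y|x,π(x))U(y). All successors of x are within distance r of s′, so its successors under π all belong to Y.

Now choose x ∈ Y that minimizes W. Then W(x) ≥ Q_D W(x,π(x)) ≥ c_min + W(x), a contradiction. ∎

Let c_k be the cost of round k, excluding the penalty, and let f_k be its failure indicator. Let Φ_k be the potential after round k, with Φ₀ = 0, and let v_k be the value V(s₀) just after the first update of round k. Write E_k for expectation given the first k−1 rounds, which determine D_k and v_k. Define

c̄_k = E_k[c_k] − V\*(s₀), f̄_k = E_k[f_k] − F\*(s₀),

e_k = J_{D_k}(s₀) − v_k, φ_k = E_k[Φ_k − Φ_{k−1}]/ℓ.

**Theorem 5.** *E-SSiPP executes at least t actions between consecutive replannings of a round, and every round ends with probability one. Moreover, f̄_k ≥ 0, e_k ≥ 0 and*

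c̄_k + D_k f̄_k + e_k ≤ φ_k.  (6)

*Proof.* Reaching a state at distance t takes at least t actions, which proves the first claim.

Let x_i and W_i be the state and the resulting table of the i-th replanning of round k. Let y_i be the amount paid from then until the next replanning or the end of the round, including any goal cost and counting D_k for giving up. Terms that refer to a replanning that does not occur are zero. By Lemma 3, inequality (1) applies to W_i and its greedy policy, so

E_k[y_i + W_i(x_{i+1})] ≤ E_k[W_i(x_i)].

By Lemma 4, W_{i+1}(x_{i+1}) exceeds W_i(x_{i+1}) by at most 1/ℓ times the increase of Φ at replanning i+1. Summing over i and using monotone convergence gives

E_k[Σ_i y_i] ≤ v_k + E_k[increase of Φ during the round]/ℓ ≤ v_k + νD_k.

Hence the expected number of actions is finite, and the round ends with probability one. Since Σ_i y_i = c_k + D_k f_k, the first inequality is (6). Finally, f̄_k ≥ 0 by the definition of F\*, and e_k ≥ 0 by (5). ∎

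## 6 Learning the Optimal Functions F\* and V\*

The successive outcomes of an action a ∈ A at a state x can be drawn in advance, independently. The strong law of large numbers therefore gives the following with probability one.

**(LLN)** If a is executed infinitely often at x, the fraction of these executions that lead to y converges to P(y|x,a).

**Lemma 6.** *Suppose that the schedule sends D_k to infinity whenever infinitely many rounds fail. Let Z be the set of states that are visited infinitely often and at which V stays bounded. Then, with probability one:*

*(i) Z contains every state x with F\*(x) = 0 that is visited infinitely often;*

*(ii) V converges to V\* on Z;*

*(iii) every action executed infinitely often at a state of Z is optimal, differs from ⊥, and has all its successors in Z.*

*Proof.* Part (i) follows from (5).

Let V_∞ be the limit of the table, and let a be executed infinitely often at x ∈ Z. Each time, V(x) ≥ Q_D V(x,a) holds for the current V and D. If a = ⊥, then D → ∞, so V_∞(x) = ∞, contradicting x ∈ Z. Hence a ∈ A and

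V_∞(x) ≥ C(x,a) + Σ_y P(y|x,a)V_∞(y).

Every successor has a finite limit, and by (LLN) it is visited infinitely often. So it belongs to Z.

Let π choose any such action at each state of Z∖G. By (1), from any state of Z this policy reaches a goal with probability one, at expected cost at most V_∞. Thus F\* = 0 on Z, and (5) gives V\* ≤ c^π ≤ V_∞ ≤ V\* there. This proves (ii). It also shows that π is optimal from every state of Z, so Lemma 2(iii) completes the proof of (iii). ∎

Let π_K be a policy that selects, in each non-goal state, an action executed there most often during the first K rounds. There are finitely many policies, so some policy equals π_K for infinitely many K. Let π\* be any such policy.

**Theorem 7 (main theorem).** *Consider any finite SSP with positive action costs, with or without dead ends. Run E-SSiPP with an admissible heuristic, 1 ≤ t ≤ d, D₁ > 0 and 0 < α < 1. The following hold with probability one.*

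*(a) For every β > α, the first K rounds contain o(K^β) non-optimal actions. Moreover,*

(1/K) Σ_{k≤K} f_k → F\*(s₀) *and* (1/K) Σ_{k≤K} c_k → V\*(s₀).

*(b) For all sufficiently large K, the policy π_K is optimal from s₀. In particular, so is π\*.*

*(c) If F\*(s₀) = 0, then only finitely many rounds fail, only finitely many non-optimal actions are executed, and V(x) → V\*(x) for all x ∈ S(π\*,s₀).*

*(d) If F\*(s₀) > 0, then the penalty is doubled infinitely often. Let V^(j) and D^(j) be the table and the penalty just before the j-th doubling. For all x ∈ S(π\*,s₀),*

V^(j)(x) − D^(j)F\*(x) → V\*(x).

*Consequently, V^(j)(x)/D^(j) → F\*(x) and 2V^(j)(x) − V^(j+1)(x) → V\*(x).*

*Proof.* Since α > 0, the schedule satisfies the hypothesis of Lemma 6. It also satisfies D_k ≤ D₁k^α. Let m_k be the number of non-optimal actions in round k.

*Step 1: non-optimal actions when F\*(s₀) = 0.* By Lemma 6(i), s₀ ∈ Z. From some round on, only state-action pairs that are executed infinitely often occur. By Lemma 6(iii), these rounds stay in Z, use only optimal actions and succeed.

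*Step 2: non-optimal actions when F\*(s₀) > 0.* The strong law for bounded martingale differences gives Σ_{k≤K}(f_k − E_k[f_k]) = o(K). Also, E_k[f_k] ≥ F\*(s₀). Hence, for fixed ρ > 1 and θ → ∞,

Σ_{θ≤k≤ρθ} f_k ≥ (ρ−1)F\*(s₀)θ − o(θ).  (7)

In particular, infinitely many rounds fail, and D_k → ∞.

Whenever D_k ≥ D₀, Lemma 2(ii) and Theorem 5 give

γE_k[m_k] + e_k ≤ c̄_k + D₀f̄_k + e_k ≤ φ_k.

Therefore

E[ Σ_{k≤K} 1{D_k ≥ D₀}(γm_k + e_k) ] ≤ E[Φ_K]/ℓ ≤ νD₁K^α.

The sum is nondecreasing in K. Markov's inequality and the Borel–Cantelli lemma along K = 2^i show that it is almost surely o(K^β) for every β > α. Only finitely many rounds have D_k < D₀, so

Σ_{k≤K} m_k = o(K^β) and Σ_{k≤K} e_k = o(K).  (8)

*Step 3: the averages.* Let N_K ≥ K be the number of actions in the first K rounds. Fix D > 0 and add up (4) over these rounds. By Steps 1 and 2, the terms Δ_D contribute o(K). By (LLN), the remaining terms contribute o(N_K). Thus

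Σ_{k≤K}(c_k + Df_k) = K·J_D(s₀) + o(N_K).

The left side is at least c_min(N_K − K), so N_K = O(K). Dividing by K and taking D = 1 and D = 2 gives both limits in (a).

*Step 4: the policy π_K.* Let p be the smallest positive transition probability and let q = |A|+1. Fix λ > 0. If a non-goal state x is visited at least λK times in the first K rounds, then π_K(x) is executed there at least λK/q times. By (LLN), once K is large enough, each successor under this action is visited at least λKp/(2q) times.

The state s₀ is visited at least K times, and every state of S(π_K,s₀) can be reached under π_K in at most n steps. So, for large K, each such state is visited at least (p/(2q))^n·K times. Every action of π_K on these states has thus been executed Ω(K) times, and is optimal by (a). Lemma 2(iii) gives (b).

This argument also shows that all states of S(π\*,s₀) are visited infinitely often. If F\*(s₀) = 0, they belong to Z by Step 1, and Lemma 6(ii) completes the proof of (c).

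*Step 5: part (d) at s₀.* Assume F\*(s₀) > 0, and let ε_j = J_{D^(j)} − V^(j) ≥ 0. We must show that ε_j → 0 on S(π\*,s₀).

Let k_j be the round after which the j-th doubling occurs, and put ρ = 2^{1/(2α)}. The doubling rule requires k_j ≥ ρ^{2j}. By (7), for large j at least j rounds fail in the interval [ρ^{2j}, ρ^{2j+1}]. Each of them causes a doubling unless j doublings have already occurred. Hence k_j ≤ ρ^{2j+1}, and so k_{j−1} ≤ k_j/ρ for large j.

For k_{j−1} < k ≤ k_j, the penalty is D^(j) and v_k ≤ V^(j)(s₀). Hence ε_j(s₀) ≤ e_k for these k, and (8) gives

ε_j(s₀) ≤ (Σ_{k≤k_j} e_k) / ((1 − 1/ρ)k_j) → 0.

*Step 6: part (d) at the other states.* Let x ∈ S(π\*,s₀). If F\*(x) = 0, then x ∈ Z by Step 4 and Lemma 6(i), so ε_j(x) → 0 by Lemma 6(ii).

Otherwise, take a trajectory of π\* from s₀ to x. An optimal action a ∈ A at y satisfies F\*(y) = Σ_{y′} P(y′|y,a)F\*(y′), because the coefficient of D in Δ_D(y,a) vanishes. So F\* is positive along the whole trajectory.

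Suppose that ε_j(y) → 0 at a state y of the trajectory other than the last. Then V^(j)(y) → ∞, so eventually V^(j)(y) > H(y). By (5), V^(j)(y) ≤ Q_{D^(j)}V^(j)(y,π\*(y)). Since π\*(y) is optimal, J_{D^(j)} satisfies the same relation with equality. Subtracting gives

ε_j(y) ≥ Σ_{y′} P(y′|y,π\*(y)) ε_j(y′).

All terms are nonnegative, so ε_j tends to zero at the next state of the trajectory. Induction from s₀ gives ε_j(x) → 0. The two consequences in (d) follow from D^(j+1) = 2D^(j) → ∞. ∎

Part (c) is the conclusion of Trevizan and Veloso's theorem, obtained for E-SSiPP under a condition on s₀ alone. Part (d) covers every remaining problem. There, successive snapshots of a single table determine both optimal functions. The theorem does not provide a test for when π_K has become optimal.

## 7 Trading Cost for Failures

We measure the first K rounds by the expected *excess cost* and the expected number of *excess failures*:

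R_c(K) = E[Σ_{k≤K} c_k] − K·V\*(s₀) and R_f(K) = E[Σ_{k≤K} f_k] − K·F\*(s₀).

### Impact of the penalty schedule

**Theorem 8.** *Under the conditions of Theorem 7, for every K ≥ 1,*

R_c(K) ≤ νD₁K^α,

R_f(K) ≤ 2V\*(s₀)K^{1−α}/((1−α)D₁) + (ν+1)(1 + α log₂K).

*For α = 0, we have R_c(K) ≤ νD₁ and R_f(K) ≤ K·V\*(s₀)/D₁ + ν.*

*Proof.* By Theorem 5, c̄_k ≤ φ_k. Hence R_c(K) ≤ E[Φ_K]/ℓ ≤ νD₁K^α.

Since c̄_k ≥ −V\*(s₀), inequality (6) also gives

f̄_k ≤ (V\*(s₀) + φ_k)/D_k.  (9)

For α = 0, summing (9) finishes the proof. For α > 0, call round k *early* if 2D_k ≤ D₁k^α. This is determined before the round starts. Each failed early round doubles the penalty, and D_{K+1} ≤ D₁K^α. So early rounds contribute at most α log₂K to R_f(K).

The other rounds have D_k > D₁k^α/2. Since Σ_{k≤K} k^{−α} ≤ K^{1−α}/(1−α), their terms V\*(s₀)/D_k in (9) add up to at most the first term of the claimed bound. Finally,

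E[Σ_{k≤K} φ_k/D_k] = E[Σ_{k≤K} (Φ_k − Φ_{k−1})/(ℓD_k)].

The rounds that share a penalty D contribute at most nD/(ℓD) = ν to the last sum, and at most 1 + α log₂K different penalties occur. ∎

### Comparison with all planners of the same depth

**Definition 3 (depth-d planner).** A planner has *depth d* if it obtains information about the model only as follows. On visiting a state s, it sees C and P at the states x with δ(s,x) < d. It also sees which states with δ(s,x) ≤ d are goals, and their goal costs. It may know S, A, K and a bound on V\*(s₀). It may randomize, replan after every action, and use unlimited time and memory across rounds. Its rounds must end with probability one.

E-SSiPP with the zero heuristic has depth d.

**Theorem 9.** *Let n ≥ d+2, L = ⌊(n−2)/d⌋, K ≥ 1 and B, r_c > 0. Consider the SSPs with at most n non-goal states, any number of actions, and V\*(s₀) ≤ B. Suppose that a depth-d planner has R_c(K) ≤ r_c on all of them, and R_f(K) ≤ r_f on those with F\*(s₀) = 0. Then*

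r_f + 1 ≥ min{ K/2, LBK/(4r_c) }.

*Proof.* Fix p ∈ (0,1) and 0 < η < B/(d+1), and let b = B − (d+1)η. We define SSPs 𝕊₀, 𝕊₁, …, 𝕊_L. Their states are s₀, a goal g of cost zero, an absorbing dead end z, and L corridors x_{i,1}, …, x_{i,d}.

- At s₀, action a₀ costs η. It leads to g with probability 1−p and to z otherwise.
- At s₀, action a_i, for 1 ≤ i ≤ L, costs η+b. It leads to g with probability 1−p and to x_{i,1} otherwise.
- In all other non-goal states, every action costs η. In a corridor, every action moves one step forward.
- From x_{i,d}, every action leads to g in 𝕊_i and to z in the other SSPs.

In 𝕊₀ we have F\*(s₀) = p and V\*(s₀) = η. In 𝕊_i with i ≥ 1 we have F\*(s₀) = 0 and V\*(s₀) = η + b + pdη ≤ B.

Run the planner on 𝕊₀, and let N_i be the number of executions of a_i at s₀ in the first K rounds. The cost guarantee gives b·Σ_{i≥1} E[N_i] ≤ r_c + Kη. Choose i ≥ 1 with E[N_i] ≤ (r_c + Kη)/(bL), and let τ be the first round that enters corridor i. Then Pr(τ ≤ K) ≤ p·E[N_i].

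In 𝕊₀, every round fails with probability at least p, given the earlier rounds. So the expected number of failures in rounds k ≤ min{τ,K} is at least

p·Σ_{k≤K} Pr(τ ≥ k) ≥ pK·(1 − p(r_c + Kη)/(bL)).

The problems 𝕊₀ and 𝕊_i differ only in the transitions from x_{i,d}. This state is at distance d from s₀, and it is unreachable from z and from the other corridors. Using the same randomness in both problems, the two runs therefore coincide until corridor i is entered. All the failures just counted, except possibly one in round τ, also occur in 𝕊_i, where every failure is an excess failure. Letting η → 0 gives

r_f + 1 ≥ pK·(1 − p·r_c/(BL)) for every p ∈ (0,1).

If r_c > BL/2, take p = BL/(2r_c). Otherwise, let p → 1. ∎

Thus a worst-case excess cost of O(K^α) forces Ω(K^{1−α}) excess failures, and the exponents in Theorem 8 cannot be improved.

For a finer comparison, fix a cost budget r_c and run E-SSiPP with the zero heuristic, α = 0 and D₁ = r_c/ν. Theorem 8 gives R_f(K) ≤ νBK/r_c + ν. The leading term is 4ν/L times the term LBK/(4r_c) of Theorem 9. As n/d → ∞, this ratio approaches 4d/(d−t+1), which is 4 for t = 1 and at most 8 for t ≤ d/2+1. In the latter range it is at most 24 for every n ≥ d+2, because n ≤ 3dL. The schedules with α > 0, which are also asymptotically optimal, lose a further factor of 2/(1−α) as K → ∞.

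### Dead ends known to be avoidable

The proof of Theorem 9 uses the cost guarantee on a problem with unavoidable dead ends. If such problems are ruled out in advance, much better bounds hold.

**Theorem 10.** *Suppose that F\*(s₀) = 0 and H is admissible. Change the last line of Algorithm 2 so that D is multiplied by 1 + 1/(2ν) after every failed round. Then, for every K ≥ 1,*

R_c(K) ≤ νD₁ *and* R_f(K) ≤ (2ν+1)·ln(2 + K·V\*(s₀)/(νD₁)).

*Parts (b) and (c) of Theorem 7 and the two limits in part (a) still hold.*

*Proof.* The new schedule satisfies D_k f_k = 2ν(D_{k+1} − D_k). Summing (6) and taking expectations gives

R_c(K) + 2ν(E[D_{K+1}] − D₁) ≤ E[Φ_K]/ℓ ≤ νE[D_{K+1}].

Hence R_c(K) + νE[D_{K+1}] ≤ 2νD₁. Since D_{K+1} ≥ D₁, the cost bound follows. Since R_c(K) ≥ −K·V\*(s₀), Jensen's inequality gives

(1 + 1/(2ν))^{R_f(K)} ≤ E[D_{K+1}]/D₁ ≤ 2 + K·V\*(s₀)/(νD₁).

Now use ln(1 + 1/(2ν)) ≥ 1/(2ν+1). Finally, the schedule satisfies the hypothesis of Lemma 6, so Steps 1, 3 and 4 of the proof of Theorem 7 apply unchanged. ∎

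## 8 Conclusion

We showed that short-sighted planning does not need the reachability assumption, provided that the agent may abandon a round. On every finite SSP with positive action costs and an admissible heuristic, E-SSiPP converges to the MCMP optimum while solving only subproblems of bounded depth and executing at least t actions between replannings. We also determined the worst-case trade-off between excess cost and excess failures for depth-d planners. E-SSiPP attains its leading term up to a constant factor when t ≤ d/2+1 and n ≥ d+2.

Three questions remain open: (i) the exact constant in this trade-off; (ii) the best dependence on the depth when t is close to d, where our bounds differ by a factor of order d; and (iii) the behavior of E-SSiPP in practice, in particular with approximate solvers for the subproblems.

## References

Barto, A.; Bradtke, S.; and Singh, S. 1995. Learning to act using real-time dynamic programming. *Artificial Intelligence* 72.

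Bertsekas, D., and Tsitsiklis, J. 1991. An analysis of stochastic shortest path problems. *Mathematics of Operations Research* 16(3).

Bonet, B., and Geffner, H. 2003. Labeled RTDP: Improving the convergence of real-time dynamic programming. In *ICAPS*.

Brázdil, T.; Chatterjee, K.; Chmelík, M.; Forejt, V.; Křetínský, J.; Kwiatkowska, M.; Parker, D.; and Ujma, M. 2014. Verification of Markov decision processes using learning algorithms. In *ATVA*.

Bulitko, V., and Lee, G. 2006. Learning in real-time search: A unifying framework. *JAIR* 25.

Efroni, Y.; Ghavamzadeh, M.; and Mannor, S. 2020. Online planning with lookahead policies. In *NeurIPS*.

Efroni, Y.; Merlis, N.; Ghavamzadeh, M.; and Mannor, S. 2019. Tight regret bounds for model-based reinforcement learning with greedy policies. In *NeurIPS*.

Kolobov, A.; Mausam; and Weld, D. 2012. A theory of goal-oriented MDPs with dead ends. In *UAI*.

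Kolobov, A.; Mausam; Weld, D.; and Geffner, H. 2011. Heuristic search for generalized stochastic shortest path MDPs. In *ICAPS*.

Lattimore, T. 2015. The Pareto regret frontier for bandits. In *NIPS*.

Sinha, A., and Vaze, R. 2024. Optimal algorithms for online convex optimization with adversarial constraints. In *NeurIPS*.

Tarbouriech, J.; Garcelon, E.; Valko, M.; Pirotta, M.; and Lazaric, A. 2020. No-regret exploration in goal-oriented reinforcement learning. In *ICML*.

Teichteil-Königsbuch, F. 2012. Stochastic safest and shortest path problems. In *AAAI*.

Trevizan, F.; Teichteil-Königsbuch, F.; and Thiébaux, S. 2017. Efficient solutions for stochastic shortest path problems with dead ends. In *UAI*.

Trevizan, F., and Veloso, M. 2012a. Short-sighted stochastic shortest path problems. In *ICAPS*.

Trevizan, F., and Veloso, M. 2012b. Trajectory-based short-sighted probabilistic planning. In *NIPS*.

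Trevizan, F., and Veloso, M. 2014. Depth-based short-sighted stochastic shortest path problems. *Artificial Intelligence* 216.
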